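# A Short Proof of Semidefinite Phase Retrieval for Sparse Signals with Known Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase retrieval asks for a signal given only the magnitudes of its Fourier transform. Jaganathan, Oymak and Hassibi showed that trace minimization solves this problem with high probability for real signals of length $n$ with a known, uniformly random support of size $k=O(n^{1/2-\epsilon})$ and i.i.d. Gaussian values, provided $k$ grows with $n$. Their proof combines a martingale inequality, the Hajnal–Szemerédi theorem and a completion argument on cliques.**

**In this paper, we give a short proof from first principles. One lemma shows that the program is exact whenever, in the graph of directly observed products, every neighborhood carries more than half of the signal energy. A second lemma controls the neighborhoods by listing the support in random order. For noiseless measurements in the same model, we obtain a failure probability of at most $2k(0.9)^k$ for every $k\le\sqrt n/8$.**

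***Index Terms*—Phase Retrieval, Sparse Signals, Trace Minimization, Matrix Completion, Autocorrelation**

## I. Introduction

Detectors in crystallography, optics and astronomy record the intensity of a Fourier transform and discard its phase. Reconstructing the signal from such data is the phase retrieval problem. The classical methods, due to Gerchberg and Saxton [1] and Fienup [2], are iterative. More recent ones lift the signal to a matrix and solve a semidefinite program [3].

For sparse signals, Jaganathan, Oymak and Hassibi separate the search for the support from the search for the values. Their main result on the second step [4, Theorem IV.1] is that trace minimization recovers a random signal with known support up to sparsity $O(n^{1/2-\epsilon})$. They form a graph whose edges are the pairs of support points with a unique difference, and bound its minimum degree using a vertex exposure martingale. They then partition the graph into cliques of size $\log n$ by the Hajnal–Szemerédi theorem, solve a completion problem on each clique, and join the solutions along a Hamiltonian cycle given by Dirac's theorem. A variant for the aperiodic autocorrelation, which we do not treat, appears in [5].

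In this paper, we prove the theorem of [4] using no probabilistic tools beyond the inequalities of Markov and Jensen. The graph and the programs are those of [4]. So is the observation that lowering one diagonal entry forces others to rise [4, Lemma IV.2]. We apply it to a single vertex, the one whose entry is lowered by the largest factor, and this removes the need for cliques. A random ordering of the support replaces the martingale. The argument also extends the range to $k\le\sqrt n/8$ and gives an explicit failure probability.

Both of our lemmas have relatives in the literature. On a complete graph, the program is minimum trace factor analysis, and Lemma IV.1 becomes the rank one case of the coherence condition of Saunderson, Chandrasekaran, Parrilo and Willsky [6, Theorem 4.2]. The result closest to Lemma III.1 is due to Zhang and Zhang [7, Lemma 5.1]. In a study of Lipschitz stability, they bound the degrees of essentially the same graph for Bernoulli supports with mean size between a power of $\log n$ and $c\sqrt n$. The random ordering device is borrowed from the standard probabilistic proof of the Caro–Wei bound [8].

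Section II fixes the model. Section III introduces the graph and bounds the number of non-neighbors of a vertex. Section IV states the convex programs and proves the theorem, and Section V concludes. The Appendix treats Gaussians with non-zero mean and shows that $k$ must grow.

## II. Problem Setup

Let $\mathbf x$ be a real signal indexed by $\mathbb Z_n$, with support $S$ of size $k$. All index arithmetic is modulo $n$. The squared Fourier magnitudes of $\mathbf x$ form the DFT of its autocorrelation

$$a_d=\sum_{s,t\in S:\ t-s=d}x_sx_t,\qquad d\in\mathbb Z_n, \tag{1}$$

so we may take $\mathbf a$ as the data. The task is to find $\pm\mathbf x$ from $\mathbf a$ and $S$.

We use the random model of [4]. The support $S$ is a uniformly random $k$-subset of $\mathbb Z_n$. Given $S$, the values $x_s$, $s\in S$, are i.i.d. with a fixed non-degenerate Gaussian distribution. We write $\mathbf x_S$ for the vector of these values, and index $k\times k$ matrices by $S$.

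## III. The Graph of Unique Differences

### A. Construction

Let $G$ be the graph on $S$ in which distinct $s,t$ are adjacent, written $s\leftrightarrow t$, if $(t,s)$ is the only pair $(g,h)\in S^2$ with $g-h=t-s$. This relation is symmetric. For an edge, the sum (1) has a single term:

$$a_{t-s}=x_sx_t\qquad\text{if } s\leftrightarrow t. \tag{2}$$

Let $N_s$ be the set of neighbors of $s$, and let $B_s=S\setminus N_s$. Note that $s\in B_s$.

*Remark:* The definition in [4] also admits an edge when $t-s=n/2$, where (2) would be off by a factor of two. The support contains such a pair with probability at most $\binom k2/(n-1)$, which tends to zero for $k=O(n^{1/2-\epsilon})$. Outside this event the two graphs are identical for $k\ge2$, so the asymptotic statement of Theorem IV.1 holds under either definition.

### B. Number of Non-neighbors

**Lemma III.1.** *If $k^2\le n$, then*

$$E\sum_{s\in S}2^{|B_s|}\le 2k\Big(1+\frac{7k^2}{n}\Big)^{k}. \tag{3}$$

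*Proof:* List $S$ in a uniformly random order $s_1,\dots,s_k$. The left side of (3) equals $k\,E\,2^{|B_{s_1}|}$. For $j\ge2$, call $s_j$ a *hit* if

$$s_j-s_1=g-h\quad\text{for some } g\in\{s_1,\dots,s_{j-1}\},\ h\in\{s_1,\dots,s_j\}.$$

Let $H$ be the number of hits.

We first show that hits are rare. Given $s_1,\dots,s_{j-1}$, the point $s_j$ is uniform on at least $n-k+1$ residues. There are at most $k-1$ choices of $g$. For each of them, an earlier $h\ne g$ gives at most $k-2$ values of $s_j$ in total. The choice $h=s_j$ gives at most two more, namely the solutions of $2s_j=s_1+g$, and $h=g$ is impossible. Hence $s_j$ is a hit with conditional probability at most $k(k-1)/(n-k+1)$, which is at most $k^2/n$ because $k(k-1)\le n$. Conditioning on one point at a time gives

$$E\,8^H\le\Big(1+\frac{7k^2}{n}\Big)^{k}. \tag{4}$$

We now show that non-neighbors produce hits. Condition on $S$ and $s_1$, so that the other points are in uniformly random order. For each $t\in B_{s_1}\setminus\{s_1\}$, fix a pair $(g,h)\ne(t,s_1)$ in $S^2$ with $g-h=t-s_1$. Then $g\ne t$, since $g=t$ would force $h=s_1$. With probability at least $1/3$, the point $t$ is the last element of $\{t,g,h\}$ to be listed, and in that case it is a hit. Thus $E[H\mid S,s_1]\ge(|B_{s_1}|-1)/3$, and Jensen's inequality gives

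$$2^{|B_{s_1}|-1}\le 8^{E[H\mid S,s_1]}\le E[8^H\mid S,s_1].$$

Taking expectations and using (4) proves (3). ■

## IV. Convex Algorithm for Recovery

### A. Semidefinite Relaxation

Replacing $\mathbf x_S\mathbf x_S^T$ in (1) by a positive semidefinite matrix gives

$$\begin{aligned}&\text{minimize}&&\operatorname{trace}(\mathbf X)\\&\text{subject to}&&\sum_{s,t\in S:\ t-s=d}X_{st}=a_d\quad\text{for all } d\in\mathbb Z_n,\qquad \mathbf X\succeq0.\end{aligned} \tag{5}$$

This is program (17) of [4], with the DFT inverted in the constraints. Keeping only the constraints that come from edges of $G$ gives program (18) of [4]:

$$\begin{aligned}&\text{minimize}&&\operatorname{trace}(\mathbf X)\\&\text{subject to}&&X_{st}=a_{t-s}\quad\text{if } s\leftrightarrow t,\qquad \mathbf X\succeq0.\end{aligned} \tag{6}$$

The matrix $\mathbf x_S\mathbf x_S^T$ is feasible for (5), and every matrix feasible for (5) is feasible for (6). So if $\mathbf x_S\mathbf x_S^T$ is the unique minimizer of (6), it is also the unique minimizer of (5). Factoring it then gives $\pm\mathbf x$.

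### B. Performance Analysis

**Lemma IV.1.** *Suppose $x_s\neq0$ for all $s\in S$, and*

$$\sum_{t\in N_s}x_t^2>\sum_{t\in B_s}x_t^2\qquad\text{for every } s\in S. \tag{7}$$

*Then $\mathbf x_S\mathbf x_S^T$ is the unique minimizer of (6).*

*Proof:* Let $\mathbf X$ be feasible with $\operatorname{trace}(\mathbf X)\le\|\mathbf x\|^2$. The matrix with entries $X_{st}/(x_sx_t)$ is positive semidefinite, so there are vectors $\mathbf u_s$ with $X_{st}=x_sx_t\langle\mathbf u_s,\mathbf u_t\rangle$. By (2), $\langle\mathbf u_s,\mathbf u_t\rangle=1$ on every edge. Put $\delta_s=\|\mathbf u_s\|^2-1$. Then

$$\sum_{t\in S}x_t^2\delta_t\le0,\qquad\text{and}\qquad \delta_s+\delta_t=\|\mathbf u_s-\mathbf u_t\|^2\ge0\ \text{ if } s\leftrightarrow t. \tag{8}$$

Choose $s$ with the smallest $\delta_s$, and write $\delta_s=-m$. By (8), $m\ge0$ and $\delta_t\ge m$ for $t\in N_s$. By the choice of $s$, $\delta_t\ge-m$ for $t\in B_s$. Therefore

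$$0\ge\sum_{t\in S}x_t^2\delta_t\ge m\Big(\sum_{t\in N_s}x_t^2-\sum_{t\in B_s}x_t^2\Big),$$

and (7) forces $m=0$. All $\delta_t$ are now non-negative, so by (8) they all vanish, and $\mathbf u_s=\mathbf u_t$ on every edge. Any two neighborhoods intersect, because each carries more than half of $\|\mathbf x\|^2$. Hence all the $\mathbf u_s$ equal one unit vector, and $\mathbf X=\mathbf x_S\mathbf x_S^T$. ■

**Theorem IV.1.** *In the model of Section II, let $k\le\sqrt n/8$. With probability at least $1-2k(0.9)^k$, the matrix $\mathbf x_S\mathbf x_S^T$ is the unique minimizer of both (5) and (6). In particular, for any fixed $\epsilon>0$, both programs recover $\pm\mathbf x$ with probability tending to one if $k=O(n^{1/2-\epsilon})$ and $k\to\infty$.*

*Proof:* The values are non-zero almost surely, so it suffices to bound the probability that (7) fails. Since (7) is invariant under scaling, we may assume $E\,x_t^2=1$. Then

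$$E\,e^{\lambda x_t^2}\le(1-2\lambda)^{-1/2}\qquad\text{for all }\lambda<1/2. \tag{9}$$

For mean zero this is the usual Gaussian integral, and equality holds. For other means, see Appendix A.

Condition on $S$, which determines $G$, and fix $s\in S$. By Markov's inequality and (9) with $\lambda=\pm3/10$, the probability that (7) fails at $s$ is at most

$$E\Big[\exp\Big(\frac3{10}\sum_{t\in B_s}x_t^2-\frac3{10}\sum_{t\in N_s}x_t^2\Big)\,\Big|\,S\Big]\le\Big(\frac52\Big)^{|B_s|/2}\Big(\frac58\Big)^{(k-|B_s|)/2}=2^{|B_s|}\Big(\frac58\Big)^{k/2}.$$

Sum over $s$, average over $S$, and apply Lemma III.1 with $k^2/n\le1/64$. The probability that (7) fails is at most

$$2k\Big(\frac{71}{64}\sqrt{\frac58}\Big)^k\le 2k(0.9)^k.$$

Lemma IV.1 completes the proof. ■

*Remark:* The condition $k\to\infty$ is implicit in [4], whose proof uses cliques of size $\log n$, and is stated explicitly in [5]. It cannot be dropped. Appendix B shows that for every fixed $k\ge2$, both programs fail with probability bounded away from zero.

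## V. Conclusion

The recovery guarantee of [4] rests on two facts. Trace minimization is exact when every neighborhood holds most of the energy, and a random support of size at most $\sqrt n/8$ leaves each vertex with few non-neighbors. The uniqueness result of [4, Section III] follows as well for growing $k$: any real signal $\mathbf x'$ with the same support and autocorrelation gives a minimizer $\mathbf x'_S\mathbf x_S'^T$ of (5), so $\mathbf x'=\pm\mathbf x$ on the event of Theorem IV.1. Like the theorem of [4], our result concerns noiseless data and a known support.

## VI. Appendix

### A. Proof of (9) for a non-zero mean

Let $x_t$ have mean $\mu$ and variance $\sigma^2$, with $\mu^2+\sigma^2=1$, and let $\lambda<1/2$. Completing the square gives

$$E\,e^{\lambda x_t^2}=\frac{e^{r/2}}{\sqrt{1-2\lambda\sigma^2}},\qquad r=\frac{2\lambda\mu^2}{1-2\lambda\sigma^2}.$$

Now $e^{-r}\ge1-r=(1-2\lambda)/(1-2\lambda\sigma^2)>0$, and (9) follows. ■

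### B. Failure for fixed sparsity

Fix $k\ge2$ and $s\in S$. Let $\mathbf e_s$ be the coordinate vector at $s$, and put

$$\mathbf v=\mathbf x_S-x_s\mathbf e_s,\qquad \mathbf w=\frac{x_s}{\sqrt2}\,\mathbf e_s+\sqrt2\,\mathbf v,\qquad \mathbf X=\mathbf w\mathbf w^T+\|\mathbf v\|^2(\mathbf I-\mathbf e_s\mathbf e_s^T)-\mathbf v\mathbf v^T.$$

Since $\mathbf v\perp\mathbf e_s$, the Cauchy–Schwarz inequality gives $\mathbf X\succeq0$. The off-diagonal entries of $\mathbf X$ agree with those of $\mathbf x_S\mathbf x_S^T$, and its trace is $x_s^2/2+k\|\mathbf v\|^2$. This is smaller than $\|\mathbf x\|^2$ whenever $x_s^2>2(k-1)\|\mathbf v\|^2$, an event whose probability is positive and independent of $n$.

On that event, $\mathbf x_S\mathbf x_S^T$ does not minimize (6). Moreover, choosing $c>0$ so that $\mathbf X+c\mathbf I$ has trace $\|\mathbf x\|^2=a_0$ gives a minimizer of (5) of full rank. ■
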